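# A Product Law for Low-Rank Multi-Dictionary Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-dictionary coding approximates a matrix or tensor by a low-rank model built from a few atoms of one dictionary per mode. The best such model is hard to find, so efficient methods use more atoms, or a higher rank, than the model they compete with. To come within $1+\varepsilon$ of the optimal squared error, known guarantees exceed some of these budgets by a factor of order $1/\varepsilon$. This paper asks: *by how much must the budgets be exceeded?*

For $m$ budgets exceeded by factors $c_1,\dots,c_m$, we show that the threshold is $\prod_i\min(1,\varepsilon c_i)\approx\varepsilon$. A constant factor above it, $\mathrm{poly}(1/\varepsilon)$ calls to single-dictionary selection suffice, for arbitrary data and dictionaries. A polylogarithmic factor below it, no polynomial-time algorithm succeeds under the Small-Set Expansion Hypothesis. The optimal common factor therefore scales as $\varepsilon^{-1/2}$ for two dictionaries, $\varepsilon^{-2/3}$ for two dictionaries with a rank budget, and $\varepsilon^{-(1-1/d)}$ for Tucker approximation of order $d$. Without rank budgets, we also determine the exact best ratio of black-box methods for every integer common factor.

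## 1 Introduction

Ma, McNeil, Magner and Bogdanov [1] encode a matrix as $X\approx\Psi_sYW\Phi_s^T$, where $\Psi_s,\Phi_s$ are small parts of two large dictionaries and $YW$ has low rank. Their method, LRMDS, scores every pair of a left and a right atom, and keeps adding atoms until the fit is good. They prove a denoising guarantee for constantly many coefficients and nearly orthogonal atoms. They also observe experimentally that joint selection needs fewer atoms than selection from each dictionary separately, and they leave tensors to future work.

This raises three questions. How many atoms does an efficient method need on arbitrary data? How much does joint selection save? Does it require examining pairs of atoms?

We answer them in terms of *overshoot*, the factor $c_i$ by which the output exceeds the $i$-th budget. The problem of [1] has three budgets: left atoms, right atoms and rank. Whether error $(1+\varepsilon)\mathrm{OPT}$ is efficiently attainable is decided by comparing

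$$\mathrm{vol}_\varepsilon=\prod_{i=1}^m\min(1,\varepsilon c_i)$$

with $\varepsilon$. Atoms and rank enter this law in the same way and can be traded for each other.

Our algorithm gives each budget its own copy of the data and perturbs the copies according to how their fits disagree. It then takes a random union of the selections made along the way. Our contributions are:

- **Accuracy:** Error $(1+\varepsilon)\mathrm{OPT}$ is attained once $\mathrm{vol}_\varepsilon$ exceeds a constant multiple of $\varepsilon$. To our knowledge this is the first polynomial-time guarantee with all overshoots $o(1/\varepsilon)$ for sparse low-rank or Tucker approximation.
- **Scalability:** The number of single-dictionary calls is independent of the data and dictionary sizes. Pairs of atoms are never scored.
- **Generality:** One theorem covers overcomplete dictionaries and tensors of any fixed order.
- **Optimality:** The law is tight up to constants for black-box methods on the problem of [1]. Under the Small-Set Expansion Hypothesis it is tight up to logarithms for all efficient methods and all orders.

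## 2 Related work

**Multi-dictionary coding.** Greedy selection of atom pairs appears in [2], low-rank codes in [3], and their combination in [1]. Cohen [4] studies dictionary-constrained factorizations. These works do not compare their output with the best model on arbitrary data.

**Sparse low-rank and Tucker approximation.** Enforcing constraints separately loses a constant factor, both for sparse low-rank matrices [5, 6] and for the higher-order SVD [8, 9]. The closest earlier result is due to Woodruff and Yasuda [7]. For identity dictionaries they reach ratio $1+\varepsilon$ at exact rank by keeping a factor $O(1/\varepsilon)$ more rows and columns. This is one corner of our trade-off. Polynomial-time relative-error tensor sketches [10, 11] likewise enlarge ranks by order $1/\varepsilon$ or more.

**Techniques.** We use the harmonic mean of operators [12], online gradient ascent [13] and Maurey's sampling argument [14]. The underlying relaxation is related to the $k$-support norm [15] and to sums of norms for simultaneous structures [16]. With identity dictionaries and no rank budget, the problem is the complement of densest $k$-subhypergraph. There our sampling resembles standard independent rounding, and our hardness result is close to that of Ghoshal and Lee [17]. The new difficulty is that general dictionaries and rank budgets give projections that do not commute. Our reduction starts from [19] and uses the link between small-set expansion and hypercontractivity developed in [20].

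## 3 Preliminaries

The data is a tensor $X\in\mathbb R^{N_1\times\dots\times N_d}$ of fixed order $d\ge2$, and $\|\cdot\|$ is the Frobenius norm. For matrices we follow [1]: $X\in\mathbb R^{N\times M}$, $\Psi\in\mathbb R^{N\times I}$ and $\Phi\in\mathbb R^{M\times J}$. A matrix attached to mode $\ell$ acts on the mode-$\ell$ fibers of a tensor, so matrices on different modes commute. We write $P_V$ for the orthogonal projection onto a subspace or coordinate set $V$.

A *dictionary constraint* requires the fibers of one mode to lie in the span of at most $k_i$ atoms. More generally, it may require them to lie in one member of any finite family of subspaces. A *rank constraint* requires them to span at most $r_i$ dimensions. Each mode has at most one constraint of each kind, and a matrix has at most one rank constraint. There are $m\ge2$ constraints in total.

A *selector* with tolerance $\zeta\ge0$ handles one constraint. Given a tensor $A$, it returns a subspace whose projection $P$ satisfies

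$$\|A-PA\|^2\le\|A-L\|^2+\zeta\|A\|^2\quad\text{for every }L\text{ obeying that constraint.}\tag{1}$$

It is *exact* if $\zeta=0$ and the subspace is allowed by the constraint. For rank we always use the SVD, which is exact. For an orthonormal dictionary, keeping the atoms of largest energy is exact. Other dictionary selectors may return $k_i'>k_i$ atoms.

## 4 Problem formulation and solutions

### 4.1 Problem formulation

Let $\mathrm{OPT}$ be the minimum of $\|X-L\|^2$ over tensors $L$ obeying all $m$ constraints.

**Problem definition:** *Given $X$ and positive integers $c_1,\dots,c_m$, find $\hat L$ that uses at most $c_ik_i$ atoms for each dictionary constraint and has rank at most $c_ir_i$ for each rank constraint. An algorithm has ratio $\alpha$ if $\mathbb E\|X-\hat L\|^2\le\alpha\,\mathrm{OPT}$ on every input.*

For a general family of subspaces, the output may use the sum of $c_i$ members. In the problem of [1], constraints 1 and 2 are the dictionaries and constraint 3 is the rank $r$.

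### 4.2 Consensus selection and coding

**Algorithm 1.** *Input:* $X$, one selector per constraint, overshoots $c_i$, and $\delta\in(0,1]$.

1. Set $\eta=\delta/(6\sum_ic_i)$, $T=\lceil6/\eta^2\rceil$ and $\Delta_1=\dots=\Delta_m=0$.
2. For $t=1,\dots,T$:
   - For each $i$, call selector $i$ on $X+\Delta_i$. Let $P_{i,t}$ be its projection and $R_i=(\mathrm{Id}-P_{i,t})(X+\Delta_i)$.
   - For each $i$, add $\frac\eta6\big[R_i-\frac1m\sum_jR_j-(1+2\eta)\Delta_i\big]$ to $\Delta_i$.
3. For each $i$, draw $c_i$ rounds uniformly and independently. Let $V_i$ be the sum of the subspaces that selector $i$ returned in those rounds.
4. For the problem of [1], return the best rank-$c_3r$ approximation of $P_{V_1}XP_{V_2}$. In general, project each mode $\ell$ onto the range of the matrix $\Lambda^{(\ell)}$ of Lemma A.2. This range is $V_i$ when $i$ is the only constraint on that mode.

The algorithm makes $mT$ selector calls. The rest of each round consists of projecting and adding tensors of the size of $X$. The output uses at most $c_i$ times as many atoms as one call returns.

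### 4.3 Theoretical analysis

All proofs are in the supplement.

**Statement of the accuracy guarantee.** Let $\pi(x)=(1+x/c)^m$ if all $c_i$ equal $c$, and let $\pi(x)=\prod_i(1+mx/c_i)$ otherwise. Define

$$\alpha=\sup_{x>0}\Big(1+\frac1x\Big)\Big(1-\frac1{\pi(x)}\Big),\tag{2}$$

and write $\alpha_m(c)$ for its value in the equal case.

**Theorem 4.1 (Accuracy).** *With selectors of tolerance $\zeta\le\eta$, Algorithm 1 satisfies, for every $X$,*

$$\mathbb E\|X-\hat L\|^2\le(1+\delta)\,\alpha\,\big(\mathrm{OPT}+\zeta\|X\|^2\big).$$

*If $\mathrm{vol}_\varepsilon\ge(4m)^m\varepsilon$, the factor $(1+\delta)\alpha$ can be made at most $1+\varepsilon$ with $O(\varepsilon^{-4})$ calls. In particular, a common overshoot $O(\varepsilon^{-(1-1/m)})$ suffices.*

**Black-box optimality.** Call an algorithm *black-box* if it sees the dictionary families only through polynomially many exact selector calls, and uses the sum of at most $c_i$ returned subspaces for constraint $i$. Its other computation is unrestricted. Put

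$$g_i(\beta)=\frac{c_i\beta}{1+(c_i-1)\beta}\ \text{ for a dictionary constraint},\qquad g_i(\beta)=\min(1,c_i\beta)\ \text{ for a rank constraint}.$$

**Theorem 4.2 (Black-box lower bound).** *Suppose every mode has a dictionary constraint and there is at most one rank constraint. Over general families of subspaces, every randomized black-box algorithm has worst-case ratio at least*

$$\sup_{0<\beta<1}\frac{1-\prod_ig_i(\beta)}{1-\beta}.\tag{3}$$

*Hence ratio $1+\varepsilon$, for $\varepsilon<1/2$, requires $\mathrm{vol}_\varepsilon\ge2^{-m}\varepsilon$. For a common overshoot $c$ and no rank constraint, (3) equals $\alpha_m(c)$. With or without a rank constraint, both (3) and $\alpha_m(c)$ are $1+(m-1+o(1))(mc)^{-m/(m-1)}$ as $c\to\infty$.*

**Computational optimality.** The Small-Set Expansion Hypothesis [18] says that for every $\xi>0$ there is $\nu>0$ for which the following is NP-hard: distinguish graphs in which some set of volume $\nu$ has expansion at most $\xi$ from graphs in which all such sets have expansion at least $1-\xi$.

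**Theorem 4.3 (Hardness).** *Assume this hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The following hold even when all dictionaries are identity matrices.*

*(a) For each order and placement of constraints there is a constant $K_0$ such that, for all sufficiently small $\varepsilon$, no randomized polynomial-time algorithm has ratio $1+\varepsilon$ when $\mathrm{vol}_\varepsilon\le\varepsilon/\ln^{K_0}(1/\varepsilon)$.*

*(b) For the problem of [1] without overshoot, no such algorithm has a constant ratio below $\alpha_3(1)=3$.*

**Overcomplete dictionaries.** Simultaneous orthogonal matching pursuit [21] supplies a concrete selector.

**Corollary 4.4.** *Consider the problem of [1] with unit atoms and budgets $k,k,r$. Let $\varepsilon$ be sufficiently small, $0<\zeta\le\varepsilon^2$, and $k'=\lceil(k/\lambda)\ln(1/\zeta)\rceil$. Suppose every set of at most $k+k'$ atoms from one dictionary has Gram matrix $\succeq\lambda\,\mathrm{Id}$. Then expected error $(1+\varepsilon)(\mathrm{OPT}+\zeta\|X\|^2)$ is attained with $O(\varepsilon^{-2/3}k')$ atoms per side and rank $O(\varepsilon^{-2/3}r)$, in*

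$$O\big(\varepsilon^{-4}NM\,(k'(I+J)+\min(N,M))\big)$$

*operations.*

## 5 Evaluation of the guarantees

### 5.1 Consequences of the product law

The table gives the common overshoot that suffices for ratio $1+\varepsilon$ with exact selectors. Every exponent is optimal by Theorem 4.3.

| Model | $m$ | Overshoot |
|---|---|---|
| Two dictionaries | 2 | $O(\varepsilon^{-1/2})$ |
| Two dictionaries and rank | 3 | $O(\varepsilon^{-2/3})$ |
| Tucker approximation of order $d\ge3$ | $d$ | $O(\varepsilon^{-(1-1/d)})$ |
| Dictionary and rank on all $d\ge3$ modes | $2d$ | $O(\varepsilon^{-(1-1/(2d))})$ |

The saving in atoms requires extra rank. At exact rank, $c_3=1$, Theorem 4.3 forces both $c_1$ and $c_2$ to be of order $1/\varepsilon$ up to logarithms. The overshoot obtained in [7] is thus essentially optimal at its corner.

### 5.2 The value of joint selection

Take identity dictionaries and $k_1=k_2=1$. Let $X$ be block diagonal with one block $(1)$, $c$ blocks $(a,a)$ and $c$ blocks $(a,a)^T$, where $a^2=2/3$. The $c$ heaviest rows and the $c$ heaviest columns meet in a zero submatrix. Separate selection therefore has error $1+8c/3$, while $\mathrm{OPT}=8c/3$. Its ratio is at least $1+3/(8c)$.

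For joint selection with $m=2$, substituting $u=1/(c+x)$ turns the expression in (2) into $1+u-c(c-1)u^2$. Hence

$$\alpha_2(c)=1+\frac1{4c(c-1)}\qquad(c\ge2).$$

To guarantee error within one percent of the optimum, joint selection needs only $c=6$. Separate selection needs at least $c=38$.

## 6 Conclusion

One product of overshoots governs low-rank multi-dictionary selection, and joint selection reduces to single-dictionary selection at optimal cost in model budgets. The computational lower bound is conditional and leaves a logarithmic gap. Our sufficient condition for ratio $1+\varepsilon$ needs at least a constant overshoot in every budget. We have not optimized the number of rounds or tested the algorithm experimentally.

## References

[1] B. Ma, M. McNeil, A. Magner, P. Bogdanov. Low rank multi-dictionary selection at scale. KDD 2024.

[2] Y. Fang, J. Wu, B. Huang. 2D sparse signal recovery via 2D orthogonal matching pursuit. Sci. China Inf. Sci., 2012.

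[3] M. McNeil, L. Zhang, P. Bogdanov. Temporal graph signal decomposition. KDD 2021.

[4] J. E. Cohen. Dictionary-based low-rank approximations and the mixed sparse coding problem. arXiv:2111.12399.

[5] S. Foucart, R. Gribonval, L. Jacques, H. Rauhut. Jointly low-rank and bisparse recovery: questions and partial answers. arXiv:1902.04731.

[6] H. Eisenmann, F. Krahmer, M. Pfeffer, A. Uschmajew. Riemannian thresholding methods for row-sparse and low-rank matrix recovery. arXiv:2103.02356.

[7] D. Woodruff, T. Yasuda. Improved algorithms for low rank approximation from sparsity. arXiv:2111.00668.

[8] L. De Lathauwer, B. De Moor, J. Vandewalle. A multilinear singular value decomposition. SIAM J. Matrix Anal. Appl., 2000.

[9] M. Fahrbach, M. Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693.

[10] Z. Song, D. Woodruff, P. Zhong. Relative error tensor low rank approximation. SODA 2019.

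[11] A. Mahankali, D. Woodruff, Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. ITCS 2024.

[12] W. Anderson, R. Duffin. Series and parallel addition of matrices. J. Math. Anal. Appl., 1969.

[13] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'analyse fonctionnelle, 1981.

[15] A. Argyriou, R. Foygel, N. Srebro. Sparse prediction with the k-support norm. NeurIPS 2012.

[16] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. arXiv:1212.3753.

[17] S. Ghoshal, E. Lee. A characterization of approximability for biased CSPs. STOC 2022.

[18] P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. STOC 2010.

[19] P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. arXiv:1011.2586.

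[20] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC 2012.

[21] J. Tropp, A. Gilbert, M. Strauss. Algorithms for simultaneous sparse approximation, Part I. Signal Processing, 2006.

[22] S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim., 2010.

[23] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms, 1986.

[24] R. Horn, C. Johnson. *Topics in Matrix Analysis*, Section 3.3. Cambridge, 1991.

[25] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013.

# Supplemental Material

## A Proofs

### A.1 Proof of Theorem 4.1

Put $\mathcal E=\mathrm{OPT}+\zeta\|X\|^2$ and

$$\bar P_i=\frac{\frac1T\sum_tP_{i,t}+3\eta\,\mathrm{Id}}{1+3\eta},\qquad O_i=\bar P_i^{-1}-\mathrm{Id}\succeq0,\qquad O=\frac1m\sum_iO_i.$$

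Then $H=(\mathrm{Id}+O)^{-1}$ is the harmonic mean of the $\bar P_i$, viewed as operators on tensors. The first lemma shows that $H$ captures essentially as much energy as the optimal model. The second rounds it.

**Lemma A.1 (Consensus).** $\langle X,(\mathrm{Id}-H)X\rangle\le\mathcal E$.

*Proof.* Give $m$-tuples of tensors the inner product $\frac1m\sum_i\langle A_i,A_i'\rangle$. Let $\mathcal D$ be the space of tuples summing to zero. The iterates $\Delta^t$ stay in $\mathcal D$. For $\Delta\in\mathcal D$ and any tensor $Z$,

$$\frac1m\sum_i\|Z+\Delta_i\|^2=\|Z\|^2+\|\Delta\|^2.\tag{4}$$

Apply (1) with an optimal $L^*$, and then (4) with $Z=X-L^*$ and $Z=X$. The residual tuple of round $t$ satisfies

$$\|R^t\|^2\le\mathcal E+(1+\eta)\|\Delta^t\|^2.$$

The function

$$f_t(\Delta)=\frac1m\sum_i\|(\mathrm{Id}-P_{i,t})(X+\Delta_i)\|^2-(1+2\eta)\|\Delta\|^2$$

is concave on $\mathcal D$. Its gradient at $\Delta^t$ is $2G^t$, where $G^t$ is the tuple of brackets in Step 2. Since $\eta\le1/6$,

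$$f_t(\Delta^t)\le\mathcal E-\eta\|\Delta^t\|^2,\qquad\|G^t\|^2\le2\|R^t\|^2+2(1+2\eta)^2\|\Delta^t\|^2\le2\mathcal E+6\|\Delta^t\|^2.$$

Let $s=\eta/6$. For every $\Delta\in\mathcal D$, concavity gives

$$f_t(\Delta)\le f_t(\Delta^t)+2\langle G^t,\Delta-\Delta^t\rangle=f_t(\Delta^t)+s\|G^t\|^2+\frac{\|\Delta^t-\Delta\|^2-\|\Delta^{t+1}-\Delta\|^2}{s}.$$

The first two terms on the right sum to at most $(1+\eta/3)\mathcal E$. Averaging over $t$ and using $1/(sT)\le\eta$ yields

$$\frac1T\sum_tf_t(\Delta)-\eta\|\Delta\|^2\le(1+3\eta)\mathcal E.$$

Divide by $1+3\eta$, put $A_i=X+\Delta_i$, and use (4). This gives

$$\|X\|^2-\frac1m\sum_i\langle A_i,\bar P_iA_i\rangle\le\mathcal E\quad\text{whenever }\frac1m\sum_iA_i=X.$$

The tensors $A_i=\bar P_i^{-1}HX$ have mean $X$, and for them the subtracted term is $\langle X,HX\rangle$. ∎

Consider an *ideal* version of Step 3 in which each draw is replaced by $\mathrm{Id}$ with probability $3\eta/(1+3\eta)$. Each ideal draw for constraint $i$ is a projection with mean $\bar P_i$.

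**Lemma A.2 (Rounding).** *From the ideal draws one can compute matrices $\Lambda^{(\ell)}$ such that $\Lambda=\bigotimes_\ell\Lambda^{(\ell)}$ satisfies*

$$\mathbb E\Lambda=\mathrm{Id},\qquad\mathbb E\Lambda^T\Lambda\preceq\pi(O).$$

*If no draw was replaced, the range of $\Lambda^{(\ell)}$ lies in $V_i$ for a dictionary constraint $i$ on mode $\ell$. It also has dimension at most $c_ir_i$ for a rank constraint $i$ on that mode.*

*Proof.* Let $\Lambda_i$ be the average of the $c_i$ drawn projections, multiplied on the right by $\bar P_i^{-1}$. Without replacements its range is $V_i$. Its mean is $\mathrm{Id}$, and

$$\mathbb E\Lambda_i^T\Lambda_i=\bar P_i^{-1}\Big(\frac{\bar P_i}{c_i}+\Big(1-\frac1{c_i}\Big)\bar P_i^2\Big)\bar P_i^{-1}=\mathrm{Id}+\frac{O_i}{c_i}=:B_i.$$

Use $\Lambda^{(\ell)}=\mathrm{Id}$ on an unconstrained mode, and $\Lambda^{(\ell)}=\Lambda_i$ on a mode whose only constraint is $i$. On a mode with dictionary constraint $a$ and rank constraint $b$, use

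$$\Lambda^{(\ell)}=\Lambda_aC\Lambda_bC^{-1}$$

for an invertible matrix $C$ that does not depend on the draws. This has mean $\mathrm{Id}$ and the required range and rank. Taking expectations first over $\Lambda_a$ and then over $\Lambda_b$ shows that

$$C^TB_aC\preceq\mathrm{Id}\ \text{ and }\ B_b\preceq C^T\Gamma C\quad\Longrightarrow\quad\mathbb E\,\Lambda^{(\ell)T}\Lambda^{(\ell)}\preceq\Gamma.\tag{5}$$

Let $m_\ell$ count the constraints on mode $\ell$, and let $O^{(\ell)}$ be the sum of their $O_i$. The $O^{(\ell)}$ commute and sum to $mO$.

*Equal overshoots.* Let $D=(B_a+B_b)/2$, $Z=(DB_a^{-1}D)^{1/2}$ and $C=D^{-1}Z$. Then $C^TB_aC=ZZ^{-2}Z=\mathrm{Id}$. Moreover,

$$C^TD^2C-B_b=DB_a^{-1}D-2D+B_a=(D-B_a)B_a^{-1}(D-B_a)\succeq0.$$

So (5) applies with $\Gamma=D^2$, although $B_a$ and $B_b$ need not commute. Every constrained mode now has second moment at most $(\mathrm{Id}+O^{(\ell)}/(m_\ell c))^{m_\ell}$. The modes are independent, so these bounds multiply. The arithmetic–geometric mean inequality in a common eigenbasis bounds the product by $(\mathrm{Id}+O/c)^m$.

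*Unequal overshoots.* Take $C=(\mathrm{Id}+O^{(\ell)}/c_a)^{-1/2}$. Then (5) applies with $\Gamma=(\mathrm{Id}+O^{(\ell)}/c_a)(\mathrm{Id}+O^{(\ell)}/c_b)$. Multiply over the modes and use $O^{(\ell)}\preceq mO$ in a common eigenbasis. ∎

*Proof of Theorem 4.1.* Let $L'=\Lambda\,\pi(O)^{-1}X$. By Lemma A.2, definition (2) and Lemma A.1,

$$\mathbb E\|X-L'\|^2\le\langle X,(\mathrm{Id}-\pi(O)^{-1})X\rangle\le\alpha\,\langle X,O(\mathrm{Id}+O)^{-1}X\rangle\le\alpha\mathcal E.$$

The actual draws are distributed as ideal draws conditioned on no replacement. That event has probability $(1+3\eta)^{-\sum_ic_i}\ge e^{-\delta/2}\ge1/(1+\delta)$. Conditioning therefore raises the expected error by a factor of at most $1+\delta$. Step 4 minimizes the error over a set containing $L'$, which proves the first claim.

For the second claim, reduce each $c_i$ to at most $\lceil1/\varepsilon\rceil$. This leaves $\mathrm{vol}_\varepsilon$ unchanged. At $x_0=3/\varepsilon$,

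$$\pi(x_0)\le(4m)^m/\mathrm{vol}_\varepsilon\le1+x_0.$$

Since $\pi$ is convex and $\pi(0)=1$, we have $\pi(x)\le1+x$ on $[0,x_0]$. The expression in (2) is thus at most $1$ on this interval, and at most $1+\varepsilon/3$ beyond it. Taking $\delta=\varepsilon/3$ gives $(1+\delta)\alpha\le1+\varepsilon$ and $T=O(\varepsilon^{-4})$. ∎

### A.2 Proof of Theorem 4.2

Fix $\beta\in(0,1)$ and a small $\tau>0$. We hide a good subspace behind decoys that answer every query at least as well.

**The instance.** In $\mathbb R^q$, take a unit vector $e$ and the unit vertices $f_1,\dots,f_q$ of a centered regular simplex in $e^\perp$. Put $u_a=\sqrt\beta\,e+\sqrt{1-\beta}\,f_a$. Then

$$\frac1q\sum_au_au_a^T\succeq\beta ee^T.\tag{6}$$

Distinct $u_a$ have inner product $\beta'=\beta-(1-\beta)/(q-1)$. The projection of $e$ onto the span of $c_i$ of them has squared norm $c_i\beta/(1+(c_i-1)\beta')$. Choose $q$ so large that this is at most $g_i(\beta)+\tau$ for every dictionary constraint.

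Each mode is a direct sum of $n$ copies of $\mathbb R^q$, with $e_j$ the copy of $e$ in block $j$. Let $X=\sum_je_j^{\otimes d}$. Every dictionary family contains the following subspaces.

- For each $a\le q$ and each set $S$ of $\lceil\tau n\rceil$ blocks, there is a *decoy*. It is spanned by the whole blocks in $S$ and by the copy of $u_a$ in each other block.
- There is one *hidden* subspace, $\mathrm{span}\{e_j:j\in B\}$. The set $B$ is common to all modes and contains each $j$ independently with probability $\beta-\tau$.

A rank constraint, if present, has $r=\lceil\beta n\rceil$. With probability $1-o(1)$ we have $(\beta-2\tau)n\le|B|\le\beta n$. In that case $\mathrm{OPT}\le(1-\beta+2\tau)n$.

**Queries miss the hidden subspace.** Fix a query independent of $B$. Let $w_j$ be its energy along $e_j$ in the queried mode, and write $w(S)=\sum_{j\in S}w_j$. Let $S$ index the $\lceil\tau n\rceil$ largest $w_j$, and let $w_*$ be the least of them. By (6), some decoy captures at least $w(S)+\beta w(S^c)$. The hidden subspace captures $w(B)$, so it does no better if $w_*=0$.

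Otherwise put $v_j=\min(1,w_j/w_*)$ and $V=\sum_jv_j\ge\tau n$. Hoeffding's inequality gives

$$\Pr[v(B)>\beta V]\le\exp\Big(-2\tau^2V^2\Big/\sum_jv_j^2\Big)\le e^{-2\tau^3n}.$$

Outside this event,

$$w(B)\le w(S)-|S|w_*+\beta\big(|S|w_*+w(S^c)\big)\le w(S)+\beta w(S^c).$$

Let the selectors break ties in favor of decoys. Run the algorithm on the families containing only decoys, so that its queries are independent of $B$. By a union bound, the real run agrees with this run with probability $1-o(1)$.

**Decoys capture little.** Project each mode of $X$ onto a sum of at most $c_i$ decoys. The $n$ resulting terms lie in distinct blocks in every mode, so their norms are the singular values of each unfolding. These norms are at most $1$. All but $O(\tau n)$ have square at most $\prod(g_i(\beta)+\tau)$, with the product over dictionary constraints.

A rank constraint keeps at most $\min(n,c_ir)$ singular values. The output therefore has error at least $n(1-\prod_ig_i(\beta)-O(\tau))$, with the product now over all constraints. Fixing a suitable $B$ by averaging, and letting $n\to\infty$ and then $\tau\to0$, proves (3).

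**Consequences.** Taking $\beta=2\varepsilon$ shows that ratio $1+\varepsilon$ requires $\prod_ig_i(2\varepsilon)\ge\varepsilon$. Also $g_i(2\varepsilon)\le2\min(1,\varepsilon c_i)$, which gives the bound on $\mathrm{vol}_\varepsilon$. For equal overshoots and no rank constraint, the substitution $\beta=1/(1+x)$ turns (3) into (2).

For the asymptotics, let $b=c^{-m/(m-1)}$. For large $c$, the inequality $(1+x/c)^m\le1+x$ holds at $x=1/(2b)$, and by convexity at all smaller $x$. The rank factor in (3) is at least the dictionary factor. So in either case only $\beta\le2b$ can give a value above $1$. In that range $g_i(\beta)=(1+o(1))c\beta$, and the maximum of $\beta-(c\beta)^m$ is $(m-1)(mc)^{-m/(m-1)}$. ∎

### A.3 Proof of Theorem 4.3

In this subsection, means, inner products and norms $\|\cdot\|_p$ of functions refer to a probability measure. On $[n]$ this measure is uniform.

We use Theorem 3.5 of [19]. Consider a weighted graph with walk operator $G$ and stationary measure $\mu$. Let $\Gamma_\rho(\nu)$ be the probability that two $\rho$-correlated standard Gaussians both exceed the threshold of tail probability $\nu$. Under the hypothesis, for all $q\in\mathbb N$ and $\xi_0,\gamma_0>0$, it is NP-hard to distinguish these cases:

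- there are $q$ disjoint sets of measure $1/q$, each with expansion at most $\xi_0+o(\xi_0)$;
- every set $A$ satisfies $\langle1_A,G1_A\rangle\le\Gamma_{1-\xi_0/2}(\mu(A))+\gamma_0$.

Here the expansion of $S$ is $1-\langle1_S,G1_S\rangle/\mu(S)$.

**Lemma A.3 (A hard kernel).** *For each $\xi\in(0,1/2)$ there are $C\ge1$ and $\kappa>1$ with the following property. Fix integers $q\ge2$, $h\ge1$ and a number $\gamma>0$, and put $\beta=1/q$, $p=2\kappa^h$ and $\rho=(1-\xi)^{2h+1}$. Consider symmetric doubly stochastic $n\times n$ matrices $K$ with $n\ge1/\gamma$, $q\mid n$ and entries at most $n^{-2/3}$. Under the hypothesis it is NP-hard to distinguish:*

- *YES: some set $S$ of size $\beta n$ has $\langle1_S,K1_S\rangle\ge\rho\beta$.*
- *NO: $\|Kf\|_p\le C(\mathbb Ef)^{1-1/p}+\gamma$ for all $f:[n]\to[0,1]$.*

*Proof.* Choose $\xi_0$ so that the first case gives a set $S$ of measure $\beta$ and expansion at most $\xi$. Jensen's inequality for the spectral measure of $1_S$ gives $\langle1_S,G^{2h}1_S\rangle\ge(1-\xi)^{2h}\beta$.

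In the second case, Gaussian hypercontractivity gives $\Gamma_\sigma(\nu)\le\nu^{2/(1+\sigma)}$. So $\langle1_A,G1_A\rangle\le\mu(A)^{1+a}+\gamma_0$ for some $a\in(0,1)$ depending only on $\xi$. Below, $o(1)$ tends to zero with $\gamma_0$ for fixed $h$, uniformly over graphs and functions.

Let $\mu(A)=\nu>0$ and $A'=\{G1_A>\nu^{a/3}\}$. By Markov's inequality, $\mu(A\cup A')\le2\nu^{1-a/3}$. Therefore

$$\|G1_A\|_2^2\le\nu^{1+a/3}+\langle1_{A\cup A'},G1_{A\cup A'}\rangle\le5\nu^{1+a/3}+\gamma_0.$$

Put $b=(1+a/3)/2$ and fix $u\in(1/b,2)$. For $0\le f\le1$, integrate over level sets and use $\mu(f>x)\le\min(1,(\|f\|_u/x)^u)$. This gives

$$\|Gf\|_2\le3\int_0^1\mu(f>x)^b\,dx+o(1)\le C_0\|f\|_u+o(1),\qquad C_0=\frac{3ub}{ub-1}.$$

Let $\kappa=2/u$. For $s\ge2$, apply this to $f^{s/u}$ and use $(Gf)^{s/u}\le G(f^{s/u})$. The result is $\|Gf\|_{\kappa s}\le C_0^{u/s}\|f\|_s+o(1)$. Iterating from $s=2$ gives

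$$\|G^hf\|_p\le C_1\|f\|_2+o(1),\qquad C_1=C_0^{1/(\kappa-1)}.$$

By Hölder's inequality,

$$\|G^hf\|_2^2=\langle f,G^{2h}f\rangle\le(\mathbb Ef)^{1-1/p}\big(C_1\|G^hf\|_2+o(1)\big).$$

Hence $\|G^hf\|_2\le C_1(\mathbb Ef)^{1-1/p}+o(1)$, and so $\|G^{2h}f\|_p\le C_1^2(\mathbb Ef)^{1-1/p}+o(1)$.

It remains to make the measure uniform. Represent the vertices by consecutive intervals of $[0,1]$ with lengths $\mu(v)$. Let $G^{2h}$ act on $L^2[0,1]$ by first averaging over these intervals. Compress it to the functions that are constant on $n_0$ equal cells, where $q\mid n_0$. Then split each cell into $n_0^2$ identical copies.

This gives $K$ with $n=n_0^3$ and entries at most $n^{-2/3}$. Averaging preserves means and contracts every $L^p$ norm, so the NO bound survives. The set $S$ differs from a union of $\beta n_0$ cells by measure $O(n_G/n_0)$, where $n_G$ is the number of vertices. A large enough $n_0=O(n_G)$ therefore gives the YES bound. ∎

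From now on, $o(1)$ tends to zero with $\gamma$, which is chosen last.

**A frame.** Construct a multiset $\Omega\subseteq\{\pm1\}^n$ of polynomial size whose coordinates are unbiased and four-wise independent [23]. Define a matrix $U$ with rows indexed by $[n]\times\Omega$ and columns by $[n]$:

$$U_{(u,s),v}=s_v\sqrt{K_{uv}/|\Omega|}.$$

Then $U^TU=\mathrm{Id}$. For a set $Z$ of rows, let $F_Z=U^TP_ZU$. Let $\lambda(F_Z)$ list its eigenvalues in decreasing order.

**Lemma A.4.** *If $Z$ contains a fraction $\nu$ of the rows, then $\lambda(F_Z)$ has mean $\nu$. In the NO case, $\|\lambda(F_Z)\|_p\le C\nu^{1-1/p}+o(1)$.*

*Proof.* Let $x(u)=\mathbb E_s1_Z(u,s)$. The diagonal of $F_Z$ is $Kx$, which has mean $\nu$. Its off-diagonal part $\Xi$ has entries

$$\Xi_{vv'}=\sum_u\sqrt{K_{uv}K_{uv'}}\,z_u(v,v'),\qquad z_u(v,v')=\mathbb E_s[1_Z(u,s)s_vs_{v'}].$$

Cauchy–Schwarz gives $\Xi_{vv'}^2\le n^{-2/3}\sum_uz_u(v,v')^2$. The functions $s_vs_{v'}$ with $v<v'$ are orthonormal, so $\sum_{v\ne v'}z_u(v,v')^2\le2$. Thus $\|\Xi\|^2/n\le2n^{-2/3}$.

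As a difference of two positive semidefinite contractions, $\Xi$ has operator norm at most $1$. Hence $\|\lambda(\Xi)\|_p^p\le2n^{-2/3}$. The triangle inequality for Schatten norms and the NO bound on $Kx$ finish the proof. ∎

**The instance.** Set $X=U^{\otimes d}X_0$. For $d=2$, let $X_0=\mathrm{Id}/\sqrt n$. For $d\ge3$, let $X_0$ have entries $\pm\sqrt{w(v)}$ with independent random signs, where

$$w(v_1,\dots,v_d)=\frac1n\sum_z\prod_\ell K_{zv_\ell}\le n^{-7/3}.$$

In both cases $\|X\|=1$. For a fraction $\theta$ chosen below, give every dictionary the budget $\theta n|\Omega|$ and every rank constraint the budget $\theta n$. Rounding $X$ to polynomially many bits does not affect the constant gaps that follow.

**Feasible solutions.** For $B\subseteq[n]$ of size $\theta n$, put $Z=B\times\Omega$, so that $F_Z=\mathrm{diag}(K1_B)$. The tensor $L=(P_ZUP_B)^{\otimes d}X_0$ meets all budgets. Let $\phi=1_B\cdot K1_B$. Both $\langle X,L\rangle$ and $\|L\|^2$ equal $\langle X_0,\mathrm{diag}(\phi)^{\otimes d}X_0\rangle$. Therefore

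$$\mathrm{OPT}\le1-\mathbb E\phi^2\quad(d=2),\qquad\mathrm{OPT}\le1-\mathbb E(K\phi)^d\quad(d\ge3).\tag{7}$$

**Arbitrary outputs.** Let $\hat L$ use the coordinates $Z_\ell$ in mode $\ell$. For $d=2$, suppose it has rank at most $r'\le n$. Horn's inequality [24] states that $\sum_{j\le r'}\sigma_j(AA')^2\le\sum_{j\le r'}\sigma_j(A)^2\sigma_j(A')^2$. Applied to $P_{Z_1}U$ and $U^TP_{Z_2}$, it gives

$$\|X-\hat L\|^2\ge1-\frac1n\sum_{j\le r'}\lambda_j(F_{Z_1})\lambda_j(F_{Z_2}).\tag{8}$$

For $d\ge3$, let $\Pi_\ell$ project onto the span of the mode-$\ell$ fibers of $\hat L$. Put $M_\ell=U^T\Pi_\ell U\preceq F_{Z_\ell}$, and let $f_\ell$ be its diagonal. With probability $1-o(1)$ over the signs, simultaneously for all $\hat L$,

$$\|X-\hat L\|^2\ge1-\Big\langle X_0,\bigotimes_\ell M_\ell\,X_0\Big\rangle=1-\mathbb E\prod_\ell Kf_\ell-o(1).\tag{9}$$

To justify the equality, fix positive semidefinite contractions $M_\ell$. The inner product is a quadratic form in the signs with mean $\mathbb E\prod_\ell Kf_\ell$. Its matrix $Q$ has $\|Q\|_{\rm op}\le n^{-7/3}$ and $\|Q\|^2\le n^{-7/3}$.

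By the Hanson–Wright inequality [25], a deviation of $\tau$ has probability at most $2\exp(-c_0\min(\tau^2/\|Q\|^2,\tau/\|Q\|_{\rm op}))$, where $c_0>0$ is absolute. Take $\tau=n^{-1/10}$. A $\tau$-net of the tuples $(M_\ell)$ in operator norm has size at most $(3/\tau)^{dn^2}$, so a union bound over it succeeds. Passing from the net to all tuples costs $O(d\tau)$.

**Proof of (a).** Take $\xi=1/4$ and the least $h\ge1$ with $p\ge\max(d,2\ln(1/\varepsilon))$. Then $\rho\ge\ln^{-O(1)}(1/\varepsilon)$. Take $q=\lfloor\rho^{2d}/(4\varepsilon)\rfloor$ and $\theta=\beta$. For small $\varepsilon$,

$$\beta\rho^{2d}\ge4\varepsilon,\qquad\varepsilon\le\beta\le\varepsilon\ln^{O(1)}(1/\varepsilon).$$

In the YES case use $B=S$. Jensen's inequality on $S$ gives $\langle1_S,K\phi\rangle=\mathbb E\phi^2\ge\beta\rho^2$. A second application gives $\mathbb E(K\phi)^d\ge\beta\rho^{2d}$. By (7), $\mathrm{OPT}\le1-4\varepsilon$.

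In the NO case, constraint $i$ allows the fraction $\nu_i=\min(1,c_i\beta)$. An absent constraint allows the fraction $1$. Since $\nu_i\ge\varepsilon$, we have $\nu_i^{-1/p}\le\sqrt e$.

For $d=2$, Hölder's inequality and Lemma A.4 bound the term subtracted in (8) by

$$\nu_3^{1-2/p}\,C^2(\nu_1\nu_2)^{1-1/p}+o(1)\le(eC)^2\prod_i\nu_i+o(1).$$

For $d\ge3$, let $\nu$ and $\nu'$ be the dictionary and rank fractions on mode $\ell$. Since $M_\ell\preceq F_{Z_\ell}$ has rank at most $\nu'n$,

$$\mathbb Ef_\ell\le\frac1n\sum_{j\le\nu'n}\lambda_j(F_{Z_\ell})\le C(\nu\nu')^{1-1/p}+o(1)\le eC\nu\nu'+o(1).$$

The NO bound then gives $\|Kf_\ell\|_d\le\|Kf_\ell\|_p\le(eC)^2\nu\nu'+o(1)$. Apply Hölder's inequality in (9).

For every $d$, each permitted output thus has error at least

$$1-(eC)^{2d}(\beta/\varepsilon)^m\,\mathrm{vol}_\varepsilon-o(1)\ge1-\varepsilon,$$

provided $K_0$ is large and $\gamma$ is small.

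An algorithm of ratio $1+\varepsilon$ has expected error at most $1-3\varepsilon$ in the YES case. By Markov's inequality its error is then below $1-\varepsilon$ with probability at least $2\varepsilon$. Repeating it distinguishes the two cases.

**Proof of (b).** With $\beta=1/(1+x)$, definition (2) gives $\alpha_3(1)=\sup_\beta(1+\beta+\beta^2)=3$. For the lower bound, take $\xi$ small, $h=1$ and $\theta=1-\beta$. Since $p>2$, we can choose $\beta$ so small that $C\beta^{1-1/p}<\xi\sqrt\beta$.

In the YES case, use $B=S^c$ in (7):

$$\mathrm{OPT}\le\beta+2\langle1_B,K1_S\rangle\le(1+6\xi)\beta.$$

In the NO case, enlarge $Z_1$ and $Z_2$ to their full budgets. The numbers $a_j=1-\lambda_j(F_{Z_1})$ and $b_j=1-\lambda_j(F_{Z_2})$ are the eigenvalues of $F_{Z_1^c}$ and $F_{Z_2^c}$. By Lemma A.4, for small $\gamma$ each list has mean $\beta$ and mean square at most $\xi^2\beta$. By Cauchy–Schwarz, any $\beta n$ members of one list sum to at most $\xi\beta n$. So (8) gives

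$$\|X-\hat L\|^2\ge\beta+\frac1n\sum_{j\le(1-\beta)n}(a_j+b_j-a_jb_j)\ge3(1-\xi)\beta.$$

The gap tends to $3$ as $\xi\to0$, and repetition again distinguishes the cases. ∎

### A.4 Proof of Corollary 4.4

We verify (1) by the standard analysis of forward greedy selection [22]. Let $S$ be the current atoms, $P$ the projection onto their span, and $R=A-PA$. Let $L$ use a set $S^*$ of at most $k$ atoms, and let $P'$ project onto the span of the atoms in $S\cup S^*$. Since $R$ is orthogonal to the atoms in $S$,

$$\|R\|^2-\|A-L\|^2\le\|P'R\|^2\le\frac1\lambda\sum_{j\in S^*}\|\psi_j^TR\|^2.$$

Adding the atom that maximizes $\|\psi_j^TR\|$ therefore removes at least a fraction $\lambda/k$ of the gap on the left, whenever that gap is positive. After $k'$ steps the gap is at most $\zeta\|A\|^2$.

The two dictionary calls of a round cost $O(k'NM(I+J))$ operations, and the SVD costs $O(NM\min(N,M))$. Apply Theorem 4.1 with $c_i=\lceil12\varepsilon^{-2/3}\rceil$ and $\delta=\varepsilon/3$. For small $\varepsilon$ we have $\mathrm{vol}_\varepsilon\ge12^3\varepsilon$ and $\eta=\Theta(\varepsilon^{5/3})\ge\zeta$, as required. ∎
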